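# Global Convergence and a Sharp Threshold for Non-Convex Compressed Sensing with Partial Support Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted $\ell_p$ minimization with $0<p<1$ is carried out in practice by smoothing the objective and running projected gradient descent or iteratively reweighted least squares while the smoothing decreases. We prove that for Gaussian $n\times N$ matrices with $N/n$ large, both algorithms converge from zero to the sparse signal at a linear rate, and are robust to noise. They need only $(2+\varepsilon)\kappa\log(N/n)$ measurements, where $\kappa$ is an explicit effective sparsity that depends on the amplitudes and on the support estimate. For random signals and small weights, this threshold is asymptotically exact and optimal among first-order methods. For Gaussian amplitudes it is about $4.7$ times smaller than the number of measurements required by weighted $\ell_1$ minimization. We also show that the restricted isometry property alone cannot guarantee that these algorithms recover the signal.

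## 1 Introduction

In compressed sensing one observes $y=Ax+e$, where $A$ is an $n\times N$ matrix with $n\ll N$, the signal $x$ is $k$-sparse or nearly so, and $e$ is noise. If $A$ is Gaussian and $k/N$ is small, $\ell_1$ minimization needs about $2k\log(N/n)$ measurements [7].

Two standard ways to lower this number are to replace $\ell_1$ by $\ell_p$ with $0<p<1$ [3, 13], and to use an estimate $\widetilde T$ of the support [9]. Ghadermarzy, Mansour and Yılmaz [10] combined them in the decoder
$$
\triangle_{p,w}(A,y,\epsilon,\mathrm w)=\operatorname*{argmin}_{\|Az-y\|_2\le\epsilon}\ \sum_i \mathrm w_i^p|z_i|^p,
\qquad
\mathrm w_i=\begin{cases}\omega,&i\in\widetilde T,\\ 1,&i\notin\widetilde T.\end{cases}
$$
Their guarantee concerns the global minimizer of this non-convex problem. Their experiments use a heuristic, projected gradient descent on
$$
\mathcal F_\sigma(z)=\sum_i\mathrm w_i^p(z_i^2+\sigma^2)^{p/2}
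$$
with $\sigma$ decreasing to zero. Iteratively reweighted least squares is applied to the same objective in [4]. As [10] points out, these methods work well on Gaussian matrices but lack a convergence guarantee.

In this paper we prove such a guarantee for both algorithms. We also determine, as $k/N\to0$, exactly how much they gain over convex recovery.

In Section 2 we review earlier results. In Section 3 we state our theorems and compare them with weighted $\ell_1$ minimization, with other first-order methods, and with guarantees based on restricted isometry. Sections 4–6 contain the proofs.

## 2 Previous Work

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. As in [10], $T_0$ is the support of the best $k$-term approximation of $x$, $|\widetilde T|=\rho k$, and $|T_0\cap\widetilde T|=\alpha\rho k$.

**Definition 1.** The restricted isometry constant $\delta_k$ of $A$ is the least number such that $\big|\|Az\|^2-\|z\|^2\big|\le\delta_k\|z\|^2$ for all $k$-sparse $z$.

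### Recovery by Weighted $\ell_p$ Minimization

**Theorem 2** ([10]). *Let $a\in\frac1k\mathbb Z$ with $a>1$ and $a\ge(1-\alpha)\rho$, and put*
$$
Q=a^{2/p-1}\big(\omega^p+(1-\omega^p)(1+\rho-2\alpha\rho)^{1-p/2}\big)^{-2/p}.
$$
*If $\delta_{ak}+Q\delta_{(a+1)k}<Q-1$ and $\|e\|\le\epsilon$, then*
$$
\|\triangle_{p,w}-x\|^p\le C_1\epsilon^p+C_2k^{p/2-1}\big(\omega^p\|x_{T_0^c}\|_p^p+(1-\omega^p)\|x_{\widetilde T^c\cap T_0^c}\|_p^p\big).
$$

### Algorithms for the Non-Convex Problem

Daubechies, DeVore, Fornasier and Güntürk [6] proved global convergence of reweighted least squares for $p=1$. For $p<1$ they proved fast convergence once an iterate is close to $x$.

Chen and Gu [5] proved global convergence of a projected gradient method for weakly convex penalties whose non-convexity is sufficiently small. Mohimani et al. [12] analysed a smoothed $\ell_0$ method, under a condition that is far more restrictive than $n\gtrsim k\log(N/k)$ when $N/n$ is large. None of these results gives recovery beyond the $\ell_1$ threshold.

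Precise thresholds are known for other algorithms. Examples include orthogonal matching pursuit [8] and approximate message passing (AMP) with $\ell_p$ denoisers [15]. The truncated second moment in our threshold also appears in Takeuchi's state evolution for Bayesian AMP with sublinear sparsity [14]. What is new here is that the standard $\ell_p$ heuristics attain this threshold without knowing the distribution of the signal.

### Limits of First-Order Methods

**Definition 3.** A *first-order method* starts from $y$ and the indicator vector of $\widetilde T$, and performs a number of operations independent of $N$. Each operation is a multiplication by $A$ or $A^T$, or the coordinatewise application of a fixed Lipschitz function to earlier vectors of equal length.

We use the following special case of a theorem of Celentano, Montanari and Wu.

**Theorem 4** ([2, Theorem 1]). *Let $A$ have i.i.d. $N(0,1/n)$ entries, with $N/n\to M$. Let the pairs $(x_i,1_{\{i\in\widetilde T\}})$ be i.i.d. copies of $(\Theta,V)$, with $\Theta$ sub-Gaussian. Let $e$ have i.i.d. $N(0,\varsigma^2)$ entries, $\varsigma>0$. Assume that the matrix, the pairs and the noise are independent. For an independent $Z\sim N(0,1)$, put*
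$$
\mathrm{mmse}(\tau)=\mathbb E\big(\Theta-\mathbb E[\Theta\mid\Theta+\tau Z,V]\big)^2,\qquad
\tau_0=\infty,\quad \tau_{s+1}^2=\varsigma^2+M\,\mathrm{mmse}(\tau_s).
$$
*Then the output $\hat x$ of any first-order method satisfies $\|\hat x-x\|^2/N\ge\inf_s\mathrm{mmse}(\tau_s)-o(1)$ in probability.*

The analysis in [2] reduces first-order methods to AMP. It follows from this reduction that the empirical distribution of each vector they produce converges together with its second moment.

## 3 Main Results

### 3.1 Smoothed Weighted $\ell_p$ Minimization with Estimated Support

Fix $0<p<1$ and $0<\omega\le1$, and set
$$
M=\frac Nn,\qquad \Lambda=\log M,\qquad m=\frac n{2\Lambda},\qquad v_i=\mathrm w_i^p,\qquad h(u)=(1+u^2)^{1-p/2}.
$$
Both algorithms start from $z^0=0$. At time $t$ they form $d_i^t=h(z_i^t/\sigma_t)/v_i\ge1$ and update as follows.

**Projected gradient (PG):**
$$
\eta_i^t=(1-1/d_i^t)z_i^t,\qquad z^{t+1}=\eta^t+A^T(AA^T)^{-1}(y-A\eta^t).
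$$
This is a gradient step for $\mathcal F_{\sigma_t}$ of length $\sigma_t^{2-p}/p$, followed by projection onto $\{Az=y\}$.

**Iteratively reweighted least squares (IRLS):**
$$
z^{t+1}=\operatorname*{argmin}_{Az=y}\ \sum_i z_i^2/d_i^t .
$$

The smoothing decreases geometrically, at a speed set by a parameter $L$:
$$
\sigma_t=\sigma_0e^{-t/(JL)},\qquad \sigma_0>0,\qquad J=\begin{cases}M&\text{for PG},\\1&\text{for IRLS}.\end{cases}
$$

**Definition 5.** The *effective sparsity* of $x$ is
$$
\kappa_{\mathrm w}(x)=\sup_{\theta>0}\ \frac1{\theta^2}\sum_{i:\,|x_i|\le v_i\theta}x_i^2 .
$$

**Theorem 6.** *For $0<\varepsilon<1$ there is $L_0=L_0(p,\omega,\varepsilon)$ with the following property. Suppose that*
$$
n\ge\Lambda^2,\qquad L_0\le L\le\Lambda^{1/30},\qquad\text{and, for IRLS, }L\ge L_0\log\Lambda. \tag{1}
$$
*Fix a set $S$ with $|S|\le Lm$, and let $A$ have i.i.d. $N(0,1/n)$ entries. With probability at least $1-10e^{-m}$, the following holds for every $\widetilde T\subseteq S$ and every $x$ supported in $S$ with*
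$$
n\ge(2+\varepsilon)\,\kappa_{\mathrm w}(x)\log(N/n). \tag{2}
$$
*For every $e$ and every $\sigma_0\ge(\|y\|+\|e\|)/\sqrt m$, the iterates of PG and IRLS satisfy*
$$
\|z^{t+1}-x\|\le R_t:=M\sqrt m\,\sigma_t\qquad\text{whenever }R_t\ge L^6\|e\|. \tag{3}
$$

**Remark 7.** If $e=0$ and $\sigma_0=\|y\|/\sqrt m$, then $\|z^{t+1}-x\|\le M\|y\|e^{-t/(JL)}$ for all $t$.

We always have $\kappa_{\mathrm w}(x)\le\|x\|_0$. Unequal amplitudes reduce the effective sparsity, and so does a support estimate. For example, a $k$-sparse sign vector has $\kappa_{\mathrm w}(x)=k\max\{1-\alpha\rho,\omega^{2p}\}$.

The next theorem is uniform over supports. It gives an algorithmic counterpart of Theorem 2.

**Theorem 8.** *Assume (1) with $\varepsilon=\frac12$. With probability at least $1-10e^{-m}$, conclusion (3) holds for all $x$ and $\widetilde T$ with $|\operatorname{supp}x\cup\widetilde T|\le m/L^6$, and all $e,\sigma_0$ as above.*

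*On the same event, let $(2+\rho)k\le m/L^6$, let $x\in\mathbb R^N$ be arbitrary, and let $\mathcal E>0$ satisfy*
$$
\mathcal E\ge\|e\|+2k^{1/2-1/p}\|x_{\widetilde T^c\cap T_0^c}\|_p .
$$
*Take $\sigma_0=(\|y\|+\mathcal E)/\sqrt m$, and let $t$ be the last time with $R_t\ge L^6\mathcal E$. Then $\|z^{t+1}-x\|\le3L^6\mathcal E$.*

**Remark 9.** For PG, $L$ can be a constant. In that case $O((1+\rho)k\log(N/n))$ measurements give uniform recovery with constant noise amplification. For IRLS, $L$ can be of order $\log\log(N/n)$.

Condition (1) requires $N/n$ to exceed a very large constant, which we have not tried to optimize. We analyse an explicit step length and a geometric schedule, in place of the line search and adaptive rule of [10].

### 3.2 Comparison with Weighted $\ell_1$ Recovery and First-Order Methods

Fix $\alpha\in[0,1]$ and $\rho\ge0$ with $\alpha\rho<1$. Fix also a sub-Gaussian random variable $X$ with $\mathbb P(X=0)=0$. Generate the coordinates independently as follows.

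- With probability $\nu$, $x_i$ is a copy of $X$. Otherwise $x_i=0$.
- If $x_i\ne0$, then $i\in\widetilde T$ with probability $\alpha\rho$.
- If $x_i=0$, then $i\in\widetilde T$ with probability $(1-\alpha)\rho\nu/(1-\nu)$.

Let $A$ be an independent Gaussian matrix, let $e=0$, and let $N\to\infty$ with $n/N\to\lambda\nu\log(1/\nu)$. Define
$$
\kappa(X)=\sup_{\theta>0}\frac{\mathbb E[X^21_{\{|X|\le\theta\}}]}{\theta^2},
\qquad
\lambda_*=2(1-\alpha\rho)\kappa(X).
$$

**Theorem 10.** *Fix $\lambda>0$. For all sufficiently small $\nu$, the following hold with probability tending to one as $N\to\infty$.*

1. *If $\lambda>\lambda_*+2\alpha\rho\,\omega^{2p}$, then PG and IRLS, with suitable $L$ and $\sigma_0$, converge to $x$. They reach any fixed relative accuracy in a number of iterations independent of $N$.*
2. *If $\lambda<\lambda_*$, then every first-order method has $\|\hat x-x\|\ge c\|x\|$, where $c>0$ depends only on $X,\alpha,\rho,\lambda$. The same bound holds for each fixed iterate of PG or IRLS, for every $p$, every $\omega$, and every schedule whose terms have positive limits as $N\to\infty$.*
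3. *If $\lambda<2(1-\alpha\rho)$, then weighted $\ell_1$ minimization fails to recover $x$, for every weight $\omega$.*

**Remark 11.** Without a support estimate, the threshold of both algorithms is therefore exactly $2\kappa(X)$, for every $p\in(0,1)$. With an estimate, they succeed for every $\lambda>\lambda_*$ once $\omega$ is small enough. No first-order method does better, even if it knows the law of $X$. This lower bound concerns iteration counts independent of $N$; it is not a lower bound for all polynomial-time algorithms.

We have $\kappa(X)<1$ unless $|X|$ is constant. For uniform amplitudes on $[-1,1]$, $\kappa(X)=1/3$. For Gaussian amplitudes, $\kappa(X)\approx0.214$.

### 3.3 Comparison with Restricted Isometry Guarantees

The hypothesis of Theorem 2 does not suffice for the algorithms, even with a perfect support estimate.

**Proposition 12.** *Let $0<p<1$, $0<\omega\le1$, $k\ge1$ and $\delta>0$. There are a matrix with $\delta_k\le\delta$ and a $1$-sparse vector $x$ with the following property. Let $y=Ax$ and $\widetilde T=\operatorname{supp}x$. For every schedule with $\sigma_0\ge1$, $\sigma_{t+1}\ge(1-\omega^p/8)\sigma_t$ and $\sigma_t\to0$, both PG and IRLS converge to a vector whose support is disjoint from that of $x$.*

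## 4 Proof of Theorems 6 and 8

The proof shows that both algorithms behave like a greedy pursuit. A coordinate stays of size $O(\sigma_t)$ until its correlation with a certain residual reaches a level of order $M\sigma_t$. Support coordinates above this level are then fitted with negligible bias. The residual thus consists essentially of the smaller entries of $x$, which $\kappa_{\mathrm w}(x)$ controls. The main work is to show that very few wrong coordinates ever reach the level.

Throughout this section, $c,C>0$ depend only on $p,\omega,\varepsilon$, and $L_0$ is large in terms of them. Put
$$
\delta=L^{-3},\qquad (1+\gamma)^{16}=1+\varepsilon/2 .
$$
Then $\delta^2\ge\Lambda^{-1/5}$ and $\delta^2m\ge1$, and $M\ge e^{L^{30}}$ exceeds any fixed power of $L$. Condition (2) becomes $\sqrt{\kappa_{\mathrm w}(x)}\le(1+\gamma)^{-8}\sqrt m$.

### 4.1 Properties of the matrix

Let $\psi(j)=\sqrt{j/n}\,\big(1+\sqrt{2\log(e^2N/j)}\big)$, with $\psi(0)=0$. On $(0,N]$, $\psi(j)$ increases and $\psi(j)/\sqrt j$ decreases. Since $N/m=2M\Lambda$,
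$$
\psi(am)\le(1+\gamma)\sqrt a\qquad(\delta^5\le a\le1). \tag{4}
$$

With probability at least $1-10e^{-m}$, the following hold.

- **(A1)** $\|AA^T/M-I\|\le\delta^2$.
- **(A2)** $\|A_{S\cup F}^TA_{S\cup F}-I\|\le7\delta$ whenever $|F|\le4\delta^2m$.
- **(A3)** $\|A_F\|\le\delta^2\sqrt M$ whenever $|F|\le N/\sqrt\Lambda$.
- **(A4)** $\|A_F^Tr\|\le(\psi(|F|)+\delta^2)\|r\|$ for all $F\subseteq S^c$ and $r\in\operatorname{range}A_S$.

To see this, recall that an $a\times b$ standard Gaussian matrix $G$ satisfies $\big|\|Gu\|-\sqrt a\big|\le\sqrt b+s$ for all unit vectors $u$, except with probability $2e^{-s^2/2}$ [11, Chapter 9]. Applying this to $\sqrt nA^T$ with $s=\sqrt{2m}$ gives (A1).

For $|F|=j$, take $s=\sqrt{2j\log(e^2N/j)}+\sqrt{2m}$. Apply the same bound to $\sqrt nA_{S\cup F}$. Apply it also, conditionally on $A_S$, to $\sqrt nA_F^T$ restricted to the range of $A_S$. There are at most $(eN/j)^j$ sets of size $j$, and $\sqrt{|S|/n}+\sqrt{2m/n}\le\delta^2$. A union bound gives (A4), together with
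$$
\big|\|Au\|-1\big|\le\psi(|F|)+\delta^2\qquad\text{for unit }u\text{ supported in }S\cup F.
$$
This implies (A2) by (4). It implies (A3) because $\psi(N/\sqrt\Lambda)\le C\sqrt M\Lambda^{-1/4}\sqrt{\log\Lambda}$.

The rest of the proof is deterministic.

### 4.2 The induction

Let $\phi(u)=u/h(u)$, so that
$$
\phi'(u)=(1+u^2)^{p/2-2}\big(1-(1-p)u^2\big),\qquad|\phi'|\le1,\qquad|\phi(u)|\le|u|^{p-1}.
$$
The maximum $\phi_*<1$ of $\phi$ is attained at $u_*=(1-p)^{-1/2}$. Fix $\bar u\in(0,u_*)$ with $\phi(\bar u)>\phi_*/(1+\gamma)$. Put
$$
\theta_t=\phi_*M\sigma_t,\qquad u^t=z^t/\sigma_t,\qquad D_t=\operatorname{diag}(d^t).
$$
Define a residual $r^t$ and correlations $g^t=A^Tr^t$ by
$$
\begin{aligned}
\text{PG:}&\quad r^t=M(AA^T)^{-1}(y-A\eta^t),&&\text{so that }z^{t+1}=\eta^t+g^t/M;\\
\text{IRLS:}&\quad r^t=M(AD_tA^T)^{-1}y,&&\text{so that }z^{t+1}=D_tg^t/M.
\end{aligned}
$$

Call an index $i\notin S$ *flagged at time $t$* if $|g_i^t|>\theta_t/(1+\gamma)$. Then
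$$
i\notin S\text{ is not flagged before time }t\quad\Longrightarrow\quad|u_i^s|\le\bar u\ \text{ for }s\le t. \tag{5}
$$
Indeed, suppose $|u_i^s|\le\bar u$ and $i$ is not flagged at time $s$. For PG, since $u-\phi(u)$ is increasing, $|z_i^{s+1}|/\sigma_s\le\bar u-\phi(\bar u)+\phi_*/(1+\gamma)$. For IRLS, $|z_i^{s+1}|/\sigma_s\le h(\bar u)\phi_*/(1+\gamma)$. Both bounds are constants smaller than $\bar u$, and $\sigma_s/\sigma_{s+1}\le e^{1/L}$.

Fix $\tau\ge0$ with $R_\tau\ge L^6\|e\|$. Let $F$ be the set of indices flagged before time $\tau$. Our induction hypothesis is
$$
|F|\le\delta^2m,\qquad\|r^t\|\le\theta_t\sqrt m\quad(t<\tau). \tag{6}
$$
It is trivial for $\tau=0$. We shall prove (3) at time $\tau$, and (6) for $\tau+1$.

Let $B=S\cup F$. For $t\le\tau$ define
$$
\xi^t=\begin{cases}x-\eta_B^t&\text{(PG)},\\x-z_B^{t+1}&\text{(IRLS)},\end{cases}
\qquad q^t=r^t-A\xi^t,\qquad\chi^t=g_B^t-\xi^t.
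$$
For PG, also let $\zeta^t=\eta^t_{B^c}$. For a sequence of vectors $w^t$, write
$$
[w]_\infty=\max_{0\le t\le\tau}\frac{\|w^t\|}{\theta_t},\qquad
[w]_2^2=\frac1J\sum_{t=0}^\tau\frac{\|w^t\|^2}{\theta_t^2}.
$$
An inequality written with $[\,\cdot\,]$ holds for both norms. We regard $e$ as a constant sequence. The assumptions on $\tau$ and $\sigma_0$, with (A1) and (A2), give
$$
[e]_\infty\le CL^{-6}\sqrt m,\qquad[e]_2^2\le CL^{-11}m,\qquad\|x\|+\|r^0\|\le C\theta_0\sqrt m/M. \tag{7}
$$

### 4.3 Coordinates outside $B$

By (5), the PG iterates satisfy $\|z_{B^c}^{t+1}\|\le(1-c)\|z_{B^c}^t\|+\|g^t\|/M$. The IRLS iterates satisfy $\|z_{B^c}^{t+1}\|\le C\|g^t\|/M$. By (A1) and (6), in both cases
$$
\|u^t_{B^c}\|^2\le CMm\le CN/\Lambda\qquad(t\le\tau).
$$
Hence at most $N/(2\sqrt\Lambda)$ indices outside $B$ have $|u_i^t|>\delta$.

Let $\Gamma$ be diagonal and zero on $B$, with $|\Gamma_{ii}|\le C\big((u_i^s)^2+(u_i^t)^2\big)$ for some $s,t\le\tau$. Using (A3) on the exceptional indices and (A1) on the others, we get
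$$
\|\Gamma A^T\|\le C\delta^2\sqrt M. \tag{8}
$$

For IRLS, feasibility gives $A\xi^t+e=M^{-1}A_{B^c}(D_t)_{B^c}A_{B^c}^Tr^t$. Since $h(u)-1\le u^2$, the matrix on the right is within $C\delta^2$ of $I$, by (A1), (A2) and (8).

For PG, $\zeta^{t+1}=\Gamma(\zeta^t+A^Tr^t/M)$, where $0\le\Gamma_{ii}\le\min\{1-c,(u_i^{t+1})^2\}$. Therefore
$$
\sqrt M\|\zeta^{t+1}\|\le(1-c)\sqrt M\|\zeta^t\|+C\delta^2\|r^t\|,
\qquad\text{so}\qquad\sqrt M[\zeta]\le C\delta^2[r]. \tag{9}
$$
Also
$$
q^t=(I-AA^T/M)r^t+e-A\zeta^t. \tag{10}
$$

Thus $[q]\le C\delta^2[r]+[e]$ for both algorithms. Since $r=A\xi+q$ and $\chi=(A_B^TA_B-I)\xi+A_B^Tq$, it follows that
$$
[r]\le(1+C\delta)[\xi]+2[e],\qquad[q]\le C(\delta^2[\xi]+[e]),\qquad[\chi]\le C(\delta[\xi]+[e]). \tag{11}
$$

### 4.4 Coordinates in $B$

For $x_i\ne0$ put $\beta_i^t=\delta\theta_t(\theta_t/|x_i|)^{1-p}$. Define
$$
b_i^t=\begin{cases}|x_i|,&|x_i|\le(1+\gamma)^3v_i\theta_t,\\4\beta_i^t,&\text{otherwise}.\end{cases}
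$$
We claim that
$$
[\xi]\le[b]+C\sqrt L\big([\chi]+\sqrt m/M\big),\qquad[\xi_F]\le C[\chi]. \tag{12}
$$

*Proof of (12) for PG.* Define
$$
(\mathcal Kw)_i^t=\frac2M\sum_{s=0}^t(1-1/M)^{t-s}|w_i^s|,\qquad
\bar\chi_i^t=(1-1/M)^t|x_i|+(\mathcal K\chi)_i^t .
$$
Young's convolution inequality gives $[\mathcal Kw]\le4[w]$. Hence $[\bar\chi]\le4[\chi]+C\sqrt m/M$ by (7).

For $i\in B$,
$$
z_i^{t+1}=(1-1/M)\eta_i^t+(x_i+\chi_i^t)/M.
$$
Passing from $z_i$ to $\eta_i$ shrinks towards zero, so it cannot increase the distance to the interval between $0$ and $x_i$. Iterating this observation gives
$$
|\xi_i^t|\le|x_i|+(\mathcal K\chi)_i^t. \tag{13}
$$
This proves the bound on $\xi_F$.

Let $f^t=M(z^t-\eta^t)_B$. Then $f_i^t=Mv_i\sigma_t\phi(u_i^t)$, so $|f_i^t|\le v_i\theta_t$. Moreover,
$$
\xi^{t+1}=(1-1/M)\xi^t+(f^{t+1}-\chi^t)/M,\qquad\xi^0=x. \tag{14}
$$
Summing (14) yields $|\xi_i^t|\le(1+\gamma)v_i\theta_t+\bar\chi_i^t$.

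Let $t_i\le\infty$ be the first time at which $|x_i|>(1+\gamma)^2v_i\theta_t$, and let $t\ge t_i$. If $\bar\chi_i^t\le\frac{\gamma}{2(1+\gamma)}|x_i|$, the last bound gives $|z_i^t|\ge|\eta_i^t|\ge c|x_i|$. In that case
$$
|f_i^t|\le CM^{p-1}\theta_t(\theta_t/|x_i|)^{1-p}\le\beta_i^t.
$$
Otherwise $|f_i^t|\le|x_i|\le C\bar\chi_i^t$. Thus
$$
|f_i^t|\le\beta_i^t+C\bar\chi_i^t\qquad(t\ge t_i). \tag{15}
$$
Restart (14) at time $t_i$, and use (13) and (15):
$$
|\xi_i^t|\le(1-1/M)^{t-t_i}|x_i|+2\beta_i^t+C(\bar\chi+\mathcal K\bar\chi)_i^t.
$$
If $t_i=0$, the first term is at most $\bar\chi_i^t$. If $t_i\ge1$ and $|x_i|>(1+\gamma)^3v_i\theta_t$, it is at most
$$
\Big(\frac{\theta_t}{\theta_{t_i}}\Big)^L|x_i|\le2\Big(\frac{(1+\gamma)^2v_i\theta_t}{|x_i|}\Big)^L|x_i|\le\beta_i^t .
$$
The last inequality holds because the ratio in brackets is below $1/(1+\gamma)$, and $(1+\gamma)^{-L}$ is much smaller than $\delta$.

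Together with (13), this gives $|\xi_i^t|\le b_i^t+C(\bar\chi+\mathcal K\bar\chi)_i^t$ in all cases. This proves (12) for PG.

*Proof of (12) for IRLS.* For $i\in B$,
$$
z_i^{t+1}=\frac{d_i^t}{M+d_i^t}(x_i+\chi_i^t),\qquad
|\xi_i^t|\le\frac{M}{M+d_i^t}|x_i|+|\chi_i^t|. \tag{16}
$$
This proves the bound on $\xi_F$.

Let $K=\lceil C'\log\Lambda\rceil$, where $C'$ is a sufficiently large constant. By (1), $K<L$ and $e^{K/L}\le1+\gamma$. Set $\chi^s=x$ for $s<0$, and let $\bar\chi_i^t=\max_{t-K\le s\le t}|\chi_i^s|$. Then $[\bar\chi]\le C\sqrt L([\chi]+\sqrt m/M)$.

It suffices to prove $|\xi_i^t|\le b_i^t+C\bar\chi_i^t$. This follows directly from (16) unless
$$
|x_i|>(1+\gamma)^3v_i\theta_t\qquad\text{and}\qquad\bar\chi_i^t\le\tfrac\gamma{1+\gamma}|x_i|.
$$
In that case $t\ge K$, and $|x_i+\chi_i^s|\ge|x_i|/(1+\gamma)\ge(1+\gamma)v_i\theta_s$ for $t-K\le s\le t$. As long as $d_i^s\le\gamma M/2$, (16) gives
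$$
|u_i^{s+1}|\ge(1+c)\phi_*h(u_i^s)\ge\max\big\{\phi_*,\ (1+c)|u_i^s|,\ \phi_*|u_i^s|^{2-p}\big\}.
$$
After a constant number of steps this growth is doubly exponential. Hence $d_i^s>\gamma M/2$ for some $s\in[t-K,t)$.

Whenever $d_i^s>\gamma M/2$, (16) gives $|z_i^{s+1}|\ge c|x_i|$, and so
$$
d_i^{s+1}\ge(c|x_i|/\sigma_{s+1})^{2-p}\ge(cM)^{2-p}>M.
$$
These inequalities therefore persist up to $d_i^t$. Thus $M|x_i|/d_i^t\le CM^{p-1}\theta_t(\theta_t/|x_i|)^{1-p}\le\beta_i^t$, and (12) follows for IRLS.

*The error bound.* By Definition 5 and (2),
$$
[b]_\infty\le(1+\gamma)^3\sqrt{\kappa_{\mathrm w}(x)}+C\delta\sqrt{|S|}\le\big((1+\gamma)^{-5}+CL^{-5/2}\big)\sqrt m.
$$
For each $i$, the sum $\sum_t(b_i^t/\theta_t)^2$ consists of two geometric series and is at most $CJL$. Hence $[b]_2^2\le CL|S|$.

Insert (7) and (11) into (12). Since $\delta\sqrt L$ is small, we obtain
$$
[\xi]_\infty,\ [r]_\infty\le(1+\gamma)^{-4}\sqrt m,\qquad[\xi]_2,\ [r]_2\le CL\sqrt m. \tag{17}
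$$
This proves the residual bound in (6) for $\tau+1$. By the update formulas, (5) and (9),
$$
\|z^{\tau+1}-x\|\le\|\xi^\tau\|+C\theta_\tau\sqrt{m/M}\le\theta_\tau\sqrt m\le R_\tau,
$$
which is (3). It remains to count the flagged indices.

### 4.5 Increments of PG

PG takes about $ML$ steps at each scale, which is too many to count flagged indices step by step. We therefore show that its correlations change slowly.

Write $\dot w^t=w^t-w^{t-1}$ for $t\ge1$. Set $\dot r^0=r^0$ and $\dot\xi^0=\dot\zeta^0=\dot q^0=0$. We claim that
$$
[\dot\xi]_2\le CL\sqrt m/M,\qquad[\dot q]_2\le C\delta^2L\sqrt m/M. \tag{18}
$$

For $i\in B$ we have $u_i^{t+1}=u_i^t-v_i\phi(u_i^t)+\iota_i^t$, where
$$
|\iota_i^t|\le C(|g_i^t|+|z_i^{t+1}|)/\theta_t\le C(|g_i^t|+|x_i|+|\xi_i^t|)/\theta_t.
$$
Let $\Phi(u)=\int_0^u\phi\ge0$. Since $|\Phi''|\le1$,
$$
\Phi(u_i^{t+1})\le\Phi(u_i^t)-\tfrac14v_i\phi(u_i^t)^2+C(\iota_i^t)^2.
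$$
Sum over the times $t\le\tau$ with $t<t_i$. At these times $|x_i|=b_i^t$, and $\Phi(u_i^0)=0$. So over these times
$$
\sum(f_i^t/\theta_t)^2\le C\sum\big((g_i^t)^2+(b_i^t)^2+(\xi_i^t)^2\big)/\theta_t^2.
$$
For $t\ge t_i$ use (15). Since $\|g_B^t\|\le2\|r^t\|$, (17) now gives $[f]_2\le CL\sqrt m$. The first bound in (18) follows from $\dot\xi^t=(f^t-g_B^{t-1})/M$.

Outside $B$ we have $z^{t+1}-z^t=\dot\zeta^t+A^T\dot r^t/M$. The mean value theorem gives
$$
\dot\zeta^{t+1}=\Gamma(\dot\zeta^t+A^T\dot r^t/M)+\varrho^{t+1},
$$
where $\varrho^{t+1}$ accounts for the change from $\sigma_t$ to $\sigma_{t+1}$. The entries of $\Gamma$ are values of $1-\phi'$ at points between $u_i^t$ and $z_i^{t+1}/\sigma_t$. They lie in $[0,1-c]$, and (8) applies.

The function $s\mapsto1-(1+s)^{p/2-1}$ is increasing and concave and vanishes at zero. Hence $|\varrho_i^{t+1}|\le(1-e^{-2/(ML)})|\zeta_i^{t+1}|\le|\zeta_i^{t+1}|/M$. Using (9) and (17),
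$$
\sqrt M[\dot\zeta]_2\le C\delta^2\big([\dot r]_2+L\sqrt m/M\big).
$$
Taking differences in (10) gives the same bound for $[\dot q]_2$. Finally,
$$
[\dot r]_2\le2[\dot\xi]_2+[\dot q]_2+\|r^0\|/\theta_0.
$$
Together with (7), this proves (18).

### 4.6 Counting the flagged indices

Suppose that more than $\delta^2m$ indices are flagged before time $\tau+1$. Choose a set $E$ of them with $\delta^2m<|E|\le2\delta^2m$.

For $t\le\tau$, let $E_t$ consist of those $i\in E$ that are not flagged before time $t$ and satisfy $|g_i^t|>(1+\gamma)^{-2}\theta_t$. By (5), $\|\xi^t_{E_t}\|\le C\|g^t_{E_t}\|/M$ for both algorithms. Decompose
$$
g^t_{E_t}-\xi^t_{E_t}=A_{E_t}^TA\xi_S^t+\big((A^TA-I)\xi_F^t\big)_{E_t}+A_{E_t}^Tq^t. \tag{19}
$$
Put $j=|E_t|$ and $\mu=\|\xi^t\|/\theta_t$. By (A2) and (A4),
$$
\frac{1-C/M}{(1+\gamma)^2}\sqrt j\le(1+7\delta)\psi(j)\mu+C\,\frac{\delta^2\|\xi^t\|+\delta\|\xi_F^t\|+\|q^t\|}{\theta_t}.
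$$
If $j\ge\delta^4\mu^2>0$, then (4), (17) and the monotonicity properties of $\psi$ give
$$
\frac{\psi(j)\mu}{\sqrt j}\le\frac{\psi(\delta^4\mu^2)}{\delta^2}\le(1+\gamma)^{-3}.
$$
The first term on the right can then be absorbed on the left. This is the step that uses the constant $2$ in (2). In all cases, therefore,
$$
|E_t|\le C\big(\delta^4\|\xi^t\|^2+\delta^2\|\xi_F^t\|^2+\|q^t\|^2\big)/\theta_t^2.
$$
By (7), (11), (12) and (17),
$$
\sum_{t\le\tau}|E_t|\le CJ\big(\delta^4L^2m+[e]_2^2\big)\le CJL^{-10}m. \tag{20}
$$

For IRLS, $J=1$, and each $i\in E$ belongs to $E_t$ at the time when it is first flagged. Thus $|E|\le CL^{-10}m<\delta^2m$, a contradiction.

For PG, let $W=\lceil M/L^3\rceil$. By (20), some residue class of times modulo $W$ has $\sum|E_t|\le CL^{-7}m$. Call these times, together with $0$, the *reference times*. By (7), $|E_0|\le Cm/M^2$. So at most $CL^{-7}m$ indices belong to some $E_t$ with $t$ a reference time.

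Consider any other $i\in E$. Let $s$ be the time when it is first flagged, and let $t\le s$ be the last reference time. Then $s-t<W$, so $\theta_s\ge e^{-2/L^4}\theta_t$. Since $i\notin E_t$, we have $|g_i^s|-|g_i^t|\ge c\theta_t$. By (5), $|\xi_i^s|+|\xi_i^t|\le C\theta_t/M$. The Cauchy–Schwarz inequality gives
$$
1\le CW\sum_{t'=1}^{\tau}\big|(\dot g^{t'}-\dot\xi^{t'})_i\big|^2/\theta_{t'}^2 .
$$
By (A2), $\|(\dot g^{t'}-\dot\xi^{t'})_E\|\le7\delta\|\dot\xi^{t'}\|+2\|\dot q^{t'}\|$. Summing over $i$ and using (18), the number of these indices is at most
$$
CWM\cdot\delta^2L^2m/M^2\le CL^{-7}m.
$$
Again $|E|<\delta^2m$, a contradiction. This completes the induction and proves Theorem 6. ∎

### 4.7 Proof of Theorem 8

Take the event (A1)–(A3) with the fixed set empty. Now let $S=\operatorname{supp}x\cup\widetilde T$, so that $|S|\le\delta^2m$. Condition (2) holds. Every use of (A2) above involves a subset of $S\cup F\cup E$, which has at most $4\delta^2m$ elements, so these uses remain valid.

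Property (A4) was used only in (19). Applying (A2) there instead gives
$$
|E_t|\le C(\delta^2\|\xi^t\|^2+\|q^t\|^2)/\theta_t^2.
$$
Now $[b]_2^2\le CL\delta^2m$, so (7), (11) and (12) give $[\xi]_2^2\le CL\delta^2m$. Hence (20) still holds, and the first assertion follows.

For arbitrary $x$, sort the entries outside $T_0\cup\widetilde T$ by decreasing magnitude into blocks $T_1,T_2,\dots$ of size $k$. Put $S=T_0\cup\widetilde T\cup T_1$. Since $\|x_{T_{j+1}}\|\le k^{1/2-1/p}\|x_{T_j}\|_p$ and $p<1$,
$$
\sum_{j\ge2}\|x_{T_j}\|\le k^{1/2-1/p}\|x_{\widetilde T^c\cap T_0^c}\|_p .
$$
Thus $\|x_{S^c}\|\le\mathcal E$ and $\|e+Ax_{S^c}\|\le\mathcal E$. Apply the first assertion to $x_S$ with noise $e+Ax_{S^c}$. We have $R_0\ge M\mathcal E\ge L^6\mathcal E$, and $R_t\le2L^6\mathcal E$ at the stopping time. The error is therefore at most $3L^6\mathcal E$. ∎

## 5 Proof of Theorem 10

**Part 1.** The functions $s\mapsto\theta^{-2}s^21_{\{|s|\le\theta\}}$ have uniformly bounded variation. By the Glivenko–Cantelli theorem,
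$$
\kappa_{\mathrm w}(x)\le\nu N\big((1-\alpha\rho)\kappa(X)+\alpha\rho\,\omega^{2p}+o(1)\big).
$$
Here each index of $\widetilde T\cap\operatorname{supp}x$ contributes at most $\omega^{2p}$.

For small $\nu$ we have $\Lambda\le\log(1/\nu)$, and $\Lambda\to\infty$ as $\nu\to0$. So (2) holds with some $\varepsilon$ independent of $\nu$. Take $L=L_0\log\Lambda$ and $S=\operatorname{supp}x\cup\widetilde T$. The ratio $|S|/m$ is bounded independently of $\nu$, so Theorem 6 applies conditionally on $x$ and $\widetilde T$.

The constant $\sigma_0=2(\mathbb EX^2/\lambda)^{1/2}$ is admissible with probability tending to one. Since $\sqrt m/\|x\|$ stays bounded, (3) gives a relative error bound independent of $N$.

**Part 2.** Choose $\theta>0$ and $0<a<a'<1$ such that
$$
\lambda\theta^2/(2a^2)<(1-\alpha\rho)\,\mathbb E[X^21_{\{|X|\le\theta\}}]. \tag{21}
$$
Put $\bar\tau=\theta/\big(a\sqrt{2\log(1/\nu)}\big)$ and $Y=\Theta+\bar\tau Z$.

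Given any value of $\Theta$ in $[-\theta,\theta]$, we have $|Y|/\bar\tau\le a'\sqrt{2\log(1/\nu)}$ with probability tending to one as $\nu\to0$, uniformly in that value. For such $Y$, the likelihood ratio of any signal value against zero is at most $e^{Y^2/(2\bar\tau^2)}\le\nu^{-a'^2}$. Consequently
$$
|\mathbb E[\Theta\mid Y,V=0]|\le2\nu^{1-a'^2}\mathbb E|X|\longrightarrow0.
$$
By (21), for small $\nu$,
$$
\mathrm{mmse}(\bar\tau)\ge\frac{\nu\lambda\theta^2}{2a^2}=\frac{\bar\tau^2}{\lim N/n}.
$$
Since $\mathrm{mmse}$ is nondecreasing, the recursion in Theorem 4 satisfies $\tau_s\ge\bar\tau$ for all $s$ and all $\varsigma>0$. So every first-order method has asymptotic mean squared error at least $\nu\lambda\theta^2/2$.

With probability tending to one, the output of a fixed method is Lipschitz in $y$ with a constant independent of $N$. Letting $\varsigma\to0$ gives the same bound for $e=0$. Since $\|x\|^2/N\to\nu\,\mathbb EX^2$, the claim for first-order methods follows.

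The bound extends to the class $\mathcal C$ of random vectors that, for every $\epsilon>0$, lie within $\epsilon\sqrt N$ of the output of some first-order method with probability tending to one. This class is closed under $A$, $A^T$ and coordinatewise Lipschitz maps. It is also closed under $(AA^T)^{-1}$, by a Neumann series. Hence it contains every PG iterate.

The class is also closed under coordinatewise multiplication of one member by a bounded Lipschitz function of another. To see this, truncate the first factor. The truncation error is small because the empirical distributions of first-order outputs converge together with their second moments.

Now suppose that the IRLS iterate $z^t$ belongs to $\mathcal C$. Let $P$ be the orthogonal projection onto $\ker A$. Then $z^{t+1}$ is the fixed point of
$$
z\longmapsto A^T(AA^T)^{-1}y+P(z-D_t^{-1}z),
$$
and this map preserves $\mathcal C$. We show that it contracts on $\{Az=y\}$ at a rate independent of $N$.

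For some $c'>0$, all sets of at most $c'N$ columns have smallest singular value at least $\frac12$. Since $\|z^t\|=O(\sqrt N)$, the numbers $d_i^t$ are bounded independently of $N$ outside a set $G$ of this size. For $w\in\ker A$,
$$
\|w_G\|\le2\|Aw_G\|=2\|Aw_{G^c}\|\le2\|A\|\|w_{G^c}\|.
$$
Thus $c''\|w\|^2\le w^TD_t^{-1}w\le\|w\|^2$ on $\ker A$, with $c''>0$ independent of $N$. This gives the contraction, and so $z^{t+1}\in\mathcal C$.

**Part 3.** Suppose weighted $\ell_1$ minimization recovers $x$. Considering only perturbations supported outside $\widetilde T$, ordinary $\ell_1$ minimization must then recover $x_{\widetilde T^c}$ using the matrix $A_{\widetilde T^c}$. This vector has $(1-\alpha\rho+o(1))\nu N$ nonzero entries.

For Gaussian matrices with aspect ratio tending to $r$, such recovery fails with probability tending to one when the limiting ratio of sparsity to $n$ exceeds the weak threshold $\rho_W(r)$. Moreover $\rho_W(r)\sim1/(2\log(1/r))$ as $r\to0$ [1, 7]. Here $\log(1/r)\sim\log(1/\nu)$, so recovery fails for $\lambda<2(1-\alpha\rho)$ and small $\nu$. ∎

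## 6 Proof of Proposition 12

Index the coordinates by $0,\dots,N-1$, and let $x$ be the unit vector at $0$. Put $v=\omega^p$ and $c_0=v(1-p)/24$. Let $\bar z_0=0$ and $\bar z_j=c_0/j$ for $j\ge1$. Set $w=x-\bar z$, so that $1\le\|w\|^2\le2$. Define
$$
Az=z+\frac{\sum_{j\ge1}z_j}{\|\bar z\|_1}\,w,
$$
written in an orthonormal basis of its range. Its kernel is spanned by $w$. For $k$-sparse $z$,
$$
\big|\|Az\|-\|z\|\big|\le\sqrt{2k}\,\|z\|/\|\bar z\|_1.
$$
Since the harmonic series diverges, $\delta_k\le\delta$ for large $N$.

Although $\|\bar z\|_1$ is large, little of it lies at any one scale. For $a>0$, split the following sum at $j=c_0a$ and use $\phi(u)\le\min\{u,u^{p-1}\}$:
$$
\sum_j\bar z_j\phi(a\bar z_j)\le\frac{c_0}{1-p}+2c_0\le\frac v8. \tag{22}
$$

For $t\ge1$, feasibility gives $z^t=s_tx+(1-s_t)\bar z$. We prove by induction that
$$
0\le s_t\le\bar\sigma_t:=\min\{\sigma_t,\tfrac12\}.
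$$
For both algorithms, $0\le s_1\le2c_0^2/v\le\bar\sigma_1$.

Assume the bound at time $t$, and put $Q=\sum_j\bar z_j^2/d_j^t$. Then $d_0^t\le2/v$. By (22) and $Q\le2c_0^2$, we have $(1-s_t)Q\le v\bar\sigma_t/8$. The two updates are
$$
\begin{aligned}
\text{PG:}&\quad s_{t+1}=s_t-\frac{s_t/d_0^t-(1-s_t)Q}{\|w\|^2}\le\Big(1-\frac v4\Big)s_t+\frac v8\bar\sigma_t,\\
\text{IRLS:}&\quad s_{t+1}=\frac Q{Q+1/d_0^t}\le\frac12\bar\sigma_t .
\end{aligned}
$$
In both cases $0\le s_{t+1}\le(1-v/8)\bar\sigma_t\le\bar\sigma_{t+1}$. Hence $s_t\to0$ and $z^t\to\bar z$. ∎
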